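# Finite-Alphabet Contrasts: A Proof by Averaging

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A short proof is given of Comon's theorem that the alphabet polynomial criterion is a contrast. The setting is his: noiseless sources in a known alphabet of $d\ge2$ complex symbols, square invertible FIR filters, and sufficiently exciting inputs, excitation being counted over the memory of the filter. One averaging identity replaces the matrix inversion, the convex hull argument and the case distinctions of the original proof. For a filter with $N$ coefficients per output, the argument uses at most $2+2N(d-1)$ prescribed input states, each formed from at most two symbols.

KEY WORDS: Contrast criteria, Finite alphabets, Blind Deconvolution, Identifiability, MIMO linear systems

## 1. INTRODUCTION

This section presents the model and the earlier work. Section 2 lists the assumptions and describes trivial filters. Section 3 states and proves the theorem, then illustrates its hypotheses. The only lemma needed is proved in a few lines in the appendix, and no outside result is used.

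When transmitted symbols belong to a known alphabet, an equalizer can be adjusted by asking that its outputs belong to that alphabet too. Comon [2, Theorem 16] justified this principle for arbitrary finite complex alphabets. If the sources are sufficiently exciting, an invertible global filter that meets the requirement can only permute, delay and rotate them. We take this as the main theorem of [2], whose appendix is devoted to it. The cumulant contrasts of [2] are not discussed here.

Our argument lets one input run through the alphabet while all the others are held at a common symbol $b$. If that input has a nonzero coefficient, the output runs through the alphabet as well, so its average cannot depend on $b$. Every nonzero coefficient must therefore equal the sum of all the coefficients, and there can be only one.

### 1.1. Modeling

Let $\mathbf s[n]\in\mathbb C^P$, $n\in\mathbb Z$, be the sources. The channel and the equalizer together form a $P\times P$ Finite Impulse Response (FIR) filter $\mathbf H$, with output and transfer matrix

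$$
(\mathbf H\star\mathbf s)[n]=\sum_{k=0}^{L-1}\mathbf H[k]\,\mathbf s[n-k],
\qquad
\check{\mathbf H}[z]=\sum_{k=0}^{L-1}\mathbf H[k]\,z^{-k}.
$$

Any other range of $L$ consecutive lags reduces to this one by a shift of time. We call $\mathbf H$ *invertible* if $\det\check{\mathbf H}[z]$ is not identically zero. This includes all filters with a stable or an FIR inverse.

Put $N=PL$. The *state* $\mathbf w[n]\in\mathbb C^N$ is obtained by stacking $\mathbf s[n],\dots,\mathbf s[n-L+1]$. The $p$th output is then

$$
(\mathbf H\star\mathbf s)_p[n]=\mathbf c_p^\top\mathbf w[n], \tag{1}
$$

where $\mathbf c_p^\top$ is the $p$th row of $\big[\mathbf H[0]\ \cdots\ \mathbf H[L-1]\big]$.

### 1.2. Bibliographical comments

Known alphabets were exploited for deconvolution by Li [6], and for array processing by Talwar, Viberg and Paulraj [8]. A polynomial criterion for source separation was studied by Grellier and Comon [5].

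The proof in [2] rests on its Lemma 17. That lemma is obtained by inverting a structured matrix, treating real alphabets by iteration and extremal symbols, treating complex alphabets through neighbors on the convex hull, and finally allowing for rotational symmetries. Two of our ingredients come from there: the vectors that are constant except in one place, and the affine map they induce, which is iterated in the real case. Such vectors are also used by Behr and Munk [1, Theorem IV.1], for real alphabets.

Another approach counts output values. Gamboa and Gassiat [3] characterized the inverse filter, up to scale and delay, by the fact that its output takes at most $d$ values, assuming that every finite input word has positive probability; see also [4, §2.2]. In that spirit, Lemma 17 of [2] follows from the classical inequality $|X+Y|\ge|X|+|Y|-1$ for finite nonempty subsets of $\mathbb C$ (see [7] for sumset inequalities). This is the shortest route we know from earlier results. Written out, it requires ordering $\mathbb C$, constructing an increasing chain of sums, and an induction on the number of terms. Applied directly, it also draws on states with more than two distinct symbols, whereas [2] asks only for binary ones.

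From the counting approach we keep only the fact that an injection of a finite set into itself is a permutation. That an affine permutation of a finite set fixes its centroid is also classical. The contribution here is to write this identity for two values of $b$, which settles all alphabets at once.

## 2. TRIVIAL FILTERS

### 2.1. Assumptions

The first assumption is hypothesis H5 of [2], with the condition $d>1$ of its Definition 6.

**Hypothesis A.** *The sources take their values in a set $\mathcal A\subset\mathbb C$ of $d\ge2$ symbols, which are the roots of a polynomial $Q$ of degree $d$.*

Let $\mathcal G=\{\gamma\in\mathbb C:\gamma\mathcal A=\mathcal A\}$. Since $\mathcal A$ is finite, these are the nonzero $\gamma$ with $\gamma\mathcal A\subset\mathcal A$. They satisfy $|\gamma|=1$, because they preserve the largest modulus in $\mathcal A$, which is positive.

Hypothesis H6 of [2] asks for sufficiently many states. The explicit condition given there is that all *binary* states occur, that is, all vectors formed from at most two symbols. We need only some of them.

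**Hypothesis E$_L$.** *For two distinct symbols $b\in\mathcal A$, every vector of $\mathcal A^N$ that differs from $(b,\dots,b)$ in at most one place occurs as a state $\mathbf w[n]$, up to a factor in $\mathcal G$.*

These vectors are binary, so the condition of [2] implies E$_L$. For $L=1$, our states are the source vectors considered in [2]. For filters with memory, excitation has to be understood in terms of stacked states, since the theorem is otherwise false (section 3.3). No statistical assumption is made.

### 2.2. Trivial filters

**Definition 1.** *A filter $\mathbf T$ is trivial if $(\mathbf T\star\mathbf x)_p[n]=\gamma_p\,x_{\pi(p)}[n-k_p]$ for all inputs $\mathbf x$, where $\pi$ is a permutation, $\gamma_p\in\mathcal G$ and $k_p\in\mathbb Z$.*

These are the trivial filters of [2]. They clearly keep the sources in the alphabet.

## 3. CONTRASTS

### 3.1. Definition

Let $\mathcal H$ be a set of filters and $\mathcal S$ a set of source sequences. Following [2], a criterion $\Upsilon$ is a *contrast* if it has three properties.

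- **P1 (Invariance).** $\Upsilon(\mathbf T;\mathbf x)=\Upsilon(\mathbf I;\mathbf x)$ for every trivial $\mathbf T\in\mathcal H$ and every $\mathbf x=\mathbf H\star\mathbf s$ with $\mathbf H\in\mathcal H$, $\mathbf s\in\mathcal S$.
- **P2 (Domination).** $\Upsilon(\mathbf H;\mathbf s)\le\Upsilon(\mathbf I;\mathbf s)$ for all $\mathbf H\in\mathcal H$, $\mathbf s\in\mathcal S$.
- **P3 (Discrimination).** Equality in P2 implies that $\mathbf H$ is trivial.

### 3.2. Contrasts for discrete sources

**Theorem 2** (Comon). *Let $\mathcal H$ consist of the invertible $P\times P$ FIR filters, and $\mathcal S$ of the sequences satisfying A, and E$_L$ for every $L$. Then*

$$
\Upsilon(\mathbf H;\mathbf x)=-\sum_{n\in\mathbb Z}\sum_{p=1}^P\big|Q\big((\mathbf H\star\mathbf x)_p[n]\big)\big|^2\ \in[-\infty,0] \tag{2}
$$

*is a contrast. More precisely, P1 and P2 need only A, and P3 for a filter of length $L$ needs only A and E$_L$ for that $L$.*

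Discrimination will come from a statement about a single output.

**Lemma 3.** *Let $\mathbf c=(c_1,\dots,c_N)\in\mathbb C^N$ be nonzero, and put $\sigma=\sum_i c_i$. Suppose that, for two distinct symbols $b\in\mathcal A$,*

$$
c_i\,a+(\sigma-c_i)\,b\in\mathcal A\qquad\text{for all } a\in\mathcal A \text{ and all } i. \tag{3}
$$

*Then $\mathbf c$ has exactly one nonzero entry, and this entry belongs to $\mathcal G$.*

See the appendix for its proof.

*Proof of Theorem 2.*

**P1.** For $\gamma\in\mathcal G$, the polynomials $Q(\gamma z)$ and $Q(z)$ have degree $d$ and the same $d$ roots. Hence $Q(\gamma z)=\gamma^dQ(z)$, and $|Q(\gamma z)|=|Q(z)|$ for every $z\in\mathbb C$. A trivial filter therefore only rearranges the nonnegative terms of the sum in (2).

**P2.** Since $Q$ vanishes on $\mathcal A$, we have $\Upsilon(\mathbf H;\mathbf s)\le0=\Upsilon(\mathbf I;\mathbf s)$.

**P3.** If equality holds, all outputs lie in $\mathcal A$. Let $\mathbf c$ be one of the vectors $\mathbf c_p$ in (1). It is nonzero because $\mathbf H$ is invertible. We have $\mathbf c^\top\mathbf w\in\mathcal A$ whenever $\mathbf w$ is a state multiplied by an element of $\mathcal G$. For either symbol $b$ of E$_L$, we may thus take for $\mathbf w$ the vector with $a$ in place $i$ and $b$ elsewhere. This gives (3).

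By Lemma 3, row $p$ of $\check{\mathbf H}[z]$ has a single nonzero entry, of the form $\gamma_pz^{-k_p}$ with $\gamma_p\in\mathcal G$, in some column $\pi(p)$. An invertible matrix has no zero column, so $\pi$ is a permutation and $\mathbf H$ is trivial. $\square$

For a finite record, the sum in (2) is restricted to the observed times. The proofs of P2 and P3 are unchanged, provided the states of E$_L$ occur at those times. Property P1 still holds for alphabet-valued $\mathbf x$, the case checked in [2], since both sides vanish. For general $\mathbf x$, it holds when the window of each output is shifted along with its delay.

### 3.3. Examples

- **General alphabets.** Exactly $1+N(d-1)$ vectors of $\mathcal A^N$ differ from a given constant vector in at most one place. So at most $2+2N(d-1)$ suitable states are needed. For static mixtures ($N=P$), this compares with the observation length $\binom d2 2^P$ given in [2].

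- **PSK alphabets.** Here $\mathcal A=\mathcal G$ is the group of $d$th roots of unity. The vectors attached to $b$ in E$_L$ are $b$ times those attached to $1$, so $1+N(d-1)$ suitable states suffice. As $1+N(d-1)\le Nd\le\lceil d/2\rceil2^N$, the shorter length announced for PSK in [2] is covered as well.

- **Role of the second symbol.** An arbitrary single $b$ would not be enough in Lemma 3. The vector $\mathbf c=(1,1)$ satisfies (3) for $\mathcal A=\{0,1\}$ and $b=0$.

- **Role of the memory.** Let $P=2$, and let $\mathbf s[n]$ run through all of $\mathcal A^2$ with period $M=d^2$. The filter
$$
\check{\mathbf H}[z]=\begin{pmatrix}1&1-z^{-M}\\0&1\end{pmatrix}
$$
has determinant 1 and leaves $\mathbf s$ unchanged, yet it is not trivial. The presence of all instantaneous source vectors is thus insufficient for filters with memory.

## 4. CONCLUDING REMARKS

Discrimination for sufficiently exciting finite-alphabet sources follows from the fact that a permutation preserves an average. It makes no difference whether the alphabet is real or complex, has rotational symmetries, or contains zero. As in [2], the theorem concerns global maxima in the absence of noise, and says nothing about local maxima or the convergence of algorithms.

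## APPENDIX

*Proof of Lemma 3.* Let $m$ be the arithmetic mean of $\mathcal A$, and take any $i$ with $c_i\ne0$. For either value of $b$, the map $a\mapsto c_ia+(\sigma-c_i)b$ is injective, so by (3) it permutes the finite set $\mathcal A$. Averaging over $a$ gives

$$
m=c_i\,m+(\sigma-c_i)\,b .
$$

This holds for two distinct values of $b$, so $c_i=\sigma$. The permutation is then $a\mapsto c_ia$, whence $c_i\in\mathcal G$. If $\mathbf c$ has $k$ nonzero entries, each of them equals $\sigma$, so $\sigma\ne0$ and $\sigma=k\sigma$. Therefore $k=1$. $\square$
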